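\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Concept-Subspace In-Context Learning\\ Needs Only Second Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
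\maketitle

\begin{abstract}
In the concept-subspace model of in-context learning (ICL), labels depend on $r$ coordinates of a high-dimensional input. For Gaussian inputs and $M$ demonstrations, Tang, Jiang, Karray and Hu bound the off-subspace leakage of ridge regression by a term of order $M^{-1/2}$, plus a non-decaying term when concept and nuisance coordinates are correlated. We remove the Gaussian assumption and determine the optimal rates. Our bounds hold for every input law with finite second moments, under arbitrary dependence between concept and nuisance, and simultaneously for all tasks and penalties. For Gaussian concept coordinates and uncorrelated nuisance, the worst-case $L^q$ leakage has order $M^{-1/q}\sqrt{\log M}$ for $1\le q\le2$. For other concept laws, an explicit tail factor replaces the logarithm. The effect of correlation on the mean absolute error decays as $M^{-1/2}$. In the small-penalty, small-error regime we prove matching lower bounds for every concept law and every nuisance covariance. In that regime, no learner that is not given the subspace recovers the task vector at a better rate than ridge regression. For Gaussian concepts with independent nuisance we also find the optimal leading constant of the nuisance sensitivity.
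\end{abstract}

\section{Introduction}
\label{sec:intro}
A model that learns in context has to extract a task from its prompt alone \cite{brown}. In linear settings, trained transformers behave much like least squares, ridge regression or gradient descent \cite{garg,akyurek,oswald}, so these estimators serve as proxies for ICL. Tang et al.\ \cite{tang} use the ridge proxy to study tasks confined to a low-dimensional concept subspace. Their main theorem splits the prediction error into concept estimation error and off-subspace leakage, and it bounds the sensitivity of the predictor to nuisance directions.

The bounds of \cite{tang} are expressed through the input covariance, but the proof relies on Gaussianity twice. It turns uncorrelated coordinates into independent ones, and it supplies light tails. Neither property can be taken for granted in learned representations, where a feature may be rare, large, and triggered by the concept itself. This leads to the question studied here: \emph{How much leakage can occur when only the second moments of the nuisance are controlled?}

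We answer it up to constant factors. Three quantities determine the worst case in the absence of correlation: the trace of the nuisance covariance, its operator norm, and the share of concept variance that an event of small probability can carry. No further property of the nuisance is needed. The proof compares the empirical $L^2$ norm of a linear function with its population $L^1$ norm. This comparison holds under second moments alone, whereas the usual comparison of two $L^2$ norms does not.

We make three contributions. First, we extend the main theorem of \cite{tang} to arbitrary input laws and sharpen its leakage rate (Theorem~\ref{thm:main}). Second, for Gaussian concepts with independent nuisance, we bound the sensitivity with the optimal leading constant (Theorem~\ref{thm:indep}). Third, we prove matching lower bounds for each concept law and nuisance covariance (Theorem~\ref{thm:lower}), and extend the lower bound on task recovery to all learners (Corollary~\ref{cor:all}).

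\section{Related Work}
\label{sec:related}
\paragraph{In-context learning.}
Regression accounts of ICL include \cite{garg,akyurek,oswald}, and Kwon et al.\ \cite{kwon} study pretraining on tasks from low-dimensional subspaces. The model and the definition of leakage used here are due to Tang et al.\ \cite{tang}. Section~\ref{sec:consequences} compares our bounds with their Theorem~1.

\paragraph{Ridge regression and interpolation.}
Splitting features into a small block and a remainder is central to the theory of benign overfitting \cite{bllt,tb,koehler}. Tsigler and Bartlett \cite{tb} obtain a root-mean-square bias of order $\tr(\Lambda_{22})/M$, in the notation below, when the Gram matrix of the remainder is well conditioned. Cheng and Montanari \cite{cm} and Misiakiewicz and Saeed \cite{ms} give risk formulas with sharp constants under concentration assumptions, and \cite{ood} treats covariate shift. The closest results for heavy tails are those of Lecu\'e and Shang \cite{ls}, who recover the Gaussian rates under moment-equivalence assumptions of order above two; see also \cite{alss}. We assume no moment equivalence, small-ball property or Gram-matrix condition for the nuisance. Theorem~\ref{thm:lower} shows that the Gaussian $L^2$ rate is false in this generality, so the answer here is necessarily different. Unlike these works, we treat only noiseless labels, as in the main theorem of \cite{tang}.

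\paragraph{Estimation under weak moments.}
Our tools have several sources. Lower bounds on nonnegative empirical processes without concentration come from the small-ball method \cite{km}. The combination of trace, operator norm and confidence in our rate is that of sub-Gaussian mean estimation \cite{lm19}, and truncation followed by Bousquet's inequality is used in \cite{lm21}. Our tail profile resembles resilience \cite{scv}. Hiding mass on a rare event is a standard lower-bound device \cite{dllo}, as is a random rotation of the problem \cite{wv}. The passage from $M^{-1/2}$ to $M^{-1}$ is a form of the rate doubling known in kernel interpolation \cite{schaback}.

Taken together, these works identify conditions under which ridge regression behaves as it does on Gaussian data. To our knowledge, its worst-case behavior over all nuisance laws with a given covariance has not been determined before.

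\section{Concept-Subspace In-Context Learning under Second Moments}
\label{sec:theory}
\subsection{Problem Formalization}
Let $1\le r<d$, and let $[U\ U_\perp]$ be an orthogonal matrix with $U\in\R^{d\times r}$. We write vectors and matrices in this basis. An input is $x=(z,t)$, with concept coordinates $z=U^\top x$ and nuisance coordinates $t=U_\perp^\top x$.

\begin{assumption}[Second-moment task family]
\label{ass:model}
The inputs $x_1,\dots,x_M$ and the query $x$ are i.i.d., and $\Lambda=\E[xx^\top]$ is finite and positive definite. The task is $w=U\beta$ with $\beta\in\R^r$. The labels are $y_i=\ip{w}{x_i}$ and $y=\ip{w}{x}$.
\end{assumption}

Let $\Lambda_{11},\Lambda_{12},\Lambda_{21},\Lambda_{22}$ be the blocks of $\Lambda$. We whiten the concept and remove its linear effect from the nuisance:
\begin{equation}
\zeta=\Lambda_{11}^{-1/2}z,\qquad C=\Lambda_{21}\Lambda_{11}^{-1},\qquad \xi=t-Cz,\qquad \Sigma=\E[\xi\xi^\top]\preceq\Lambda_{22}.
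\end{equation}
Then $\E[\zeta\zeta^\top]=I_r$ and $\E[\xi\zeta^\top]=0$. Put
\[
\tau=\tr\Sigma,\qquad \mu=\|\Sigma\|_\op,\qquad \|\beta\|_*=\|\Lambda_{11}^{-1/2}\beta\|.
\]
Following \cite{tang}, \textbf{(BD)} means $\Lambda_{12}=0$ and \textbf{(NBD)} means $\|\Lambda_{12}\|_\op\le\rho$. We write \textbf{(MI)} for mean independence, $\E[\xi\mid z]=0$. None of these conditions is assumed unless stated.

\begin{definition}[Concept tail profile]
For $p\in[0,1]$, let
\begin{equation}
\omega(p)=\sup\big\{\|\E[\chi(z)\zeta\zeta^\top]\|_\op:\ 0\le\chi\le1,\ \E\chi(z)=p\big\}.
\end{equation}
\end{definition}

Enlarging $\chi$ shows that $\omega$ is nondecreasing, and scaling $\chi$ down shows that $\omega(p)/p$ is nonincreasing. Also $p\le\omega(p)\le1$, and $\omega(p)\to0$ as $p\to0$ because $\|\zeta\|^2$ is integrable. We may therefore fix $p_0\in(0,1/16]$ with
\[
\omega(p_0)\le1/16.
\]
For centered Gaussian $z$ we have $\omega(p)\asymp p\log(e/p)$, so $p_0$ is universal. If $\|\ip{\zeta}{u}\|_{L^s}\le\kappa$ for some $s>2$ and all unit $u$, H\"older's inequality gives $\omega(p)\le\kappa^2p^{1-2/s}$, so $p_0$ depends only on $\kappa$ and $s$. Throughout, $K$ denotes a constant that depends only on $p_0$ and may change between occurrences.

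\subsection{Theoretical Analysis}
Let $\D=\{(x_i,y_i)\}_{i\le M}$ and $S=M^{-1}\sum_ix_ix_i^\top$. For $\lambda\ge0$, the ambient and concept-space ridge estimators are
\begin{equation}
\hat w_\D=(S+\lambda I_d)^{+}\frac1M\sum_{i=1}^Mx_iy_i,\qquad
\hat\beta_\D=(S_{11}+\lambda I_r)^{+}\frac1M\sum_{i=1}^Mz_iy_i,
\end{equation}
where $+$ denotes the pseudoinverse. The predictor, its leakage and its nuisance coefficient are
\begin{equation}
f_\D(x)=\ip{\hat w_\D}{x},\qquad \Delta_\D(x)=f_\D(x)-z^\top\hat\beta_\D,\qquad \gamma_\D=U_\perp^\top\hat w_\D.
\end{equation}
The nuisance sensitivity is the largest value of $|f_\D(x+v)-f_\D(x)|$ over unit vectors $v\perp\operatorname{span}(U)$. It equals $\|\gamma_\D\|$. All $L^q$ norms are taken over the query with $\D$ fixed.

For $h=(h_1,h_2)\in\R^d$, write $\|h\|_S^2=h^\top Sh$ and
\begin{equation}
\label{eq:ab}
F_h:=\ip{h}{x}=\ip{a}{\zeta}+\ip{b}{\xi},\qquad a=\Lambda_{11}^{1/2}(h_1+C^\top h_2),\qquad b=h_2.
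\end{equation}
The following elementary identity reduces the problem to a bound on $a$.

\begin{lemma}[Energy identity]
\label{lem:energy}
Let $h=w-\hat w_\D$. Then $N=\ip{w}{h}^{1/2}$ is well defined, and
\begin{equation}
\|h\|^2+\lambda^{-1}\|h\|_S^2=N^2=\ip{\Lambda_{11}^{-1/2}\beta}{a}-\ip{C\beta}{b}.
\end{equation}
For $\lambda=0$ we have $\|h\|_S=0$, and the second term on the left is omitted. In particular, $\|h\|\le N$ and $\|h\|_S\le\sqrt\lambda\,N$. If $\|a\|\le\Gamma N$ with $\Gamma\ge0$, then $N\le\Gamma\|\beta\|_*+\|C\beta\|$.
\end{lemma}

Given $\delta\in(0,1)$, set $\ell=\log(2/\delta)$, $L_\delta=r+\ell$, and
\begin{equation}
\nu_0^2=\lambda+\frac{\tau}{M},\qquad
\nu^2=\lambda+\frac{\tau+\mu\ell}{M},\qquad
p=\min\Big\{1,\frac{\nu^2}{\mu}\Big\},\qquad
\Theta=\sqrt{\frac{\omega(p)}{p}}.
\end{equation}
The tail factor satisfies $1\le\Theta\le p^{-1/2}$. Our error scale is
\begin{equation}
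\cE=\Theta\,\nu\,\|\beta\|_*+\|C\beta\|.
\end{equation}

\begin{theorem}[Estimation, sensitivity and leakage for every input law]
\label{thm:main}
Suppose that Assumption~\ref{ass:model} holds and $M\ge169L_\delta/p_0$. With probability at least $1-\delta$ over $x_1,\dots,x_M$, simultaneously for all $\beta\in\R^r$, $\lambda\ge0$ and $q\in[1,2]$,
\begin{align}
\|\Lambda_{11}^{1/2}(\hat\beta_\D-\beta)\|&\le K\lambda\|\beta\|_*,\label{eq:concept}\\
\|\gamma_\D\|\le\|\hat w_\D-w\|&\le K\cE,\label{eq:sens}\\
\|f_\D-y\|_{L^q}+\|\Delta_\D\|_{L^q}&\le K\nu\,p^{1/q-1}\cE.\label{eq:leak}
\end{align}
Under (MI), these bounds hold with $\Theta$ replaced by $1$. If $x$ is centered Gaussian, they hold with $(\Theta,p,\nu)$ replaced by $(1,1,\nu_0)$.
\end{theorem}

\begin{remark}[Reading the bounds]
For $q=1$, the right side of \eqref{eq:leak} is $K(\Theta\nu^2\|\beta\|_*+\nu\|C\beta\|)$. The mean absolute error thus gains a factor $\nu$ over the sensitivity, and the gain also applies to the correlation term. By Markov's inequality, $|f_\D(x)-y|+|\Delta_\D(x)|\le K\nu\cE/\delta'$ outside a set of queries of probability $\delta'$. Neither $K$ nor the sample-size threshold depends on $d$, on $\lambda$, on the nuisance law, or on the conditioning of $\Lambda$.
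\end{remark}

Full independence removes the term $\mu\ell$ from the sensitivity, even for heavy-tailed nuisance, and identifies the constant.

\begin{theorem}[Optimal constant under independence]
\label{thm:indep}
Under Assumption~\ref{ass:model}, let $z$ be centered Gaussian and let $\xi$ be independent of $z$. Fix $\lambda\ge0$. There is a universal $K_0$ such that, if $M\ge K_0L_\delta$, then with probability at least $1-\delta$, for all $\beta$,
\begin{equation}
\|\gamma_\D\|\le\|\hat w_\D-w\|\le\Big(1+K_0\sqrt{L_\delta/M}\Big)\nu_0\|\beta\|_*+\|C\beta\|.
\end{equation}
The leading constant $1$ in front of $\nu_0\|\beta\|_*$ cannot be lowered, even for $\|\gamma_\D\|$ with Gaussian inputs under (BD).
\end{theorem}

\subsection{Statistical Consequences}
\label{sec:consequences}
Take $\lambda=\lambda_0/M$, as in \cite{tang}, and let $R_\perp^2=\tr\Lambda_{22}+\|\Lambda_{22}\|_\op\,\ell$. For Gaussian inputs under (BD) and $\beta\sim\mathcal N(0,I_r)$, Theorem~1 of \cite{tang} gives
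\begin{equation}
\label{eq:old}
\|\gamma_\D\|\lesssim R_\perp\sqrt{\frac{L_\delta}{M}},\qquad
|\Delta_\D(x)|\lesssim\Big(\|t\|+\frac{R_\perp\|z\|}{\sqrt M}\Big)R_\perp\sqrt{\frac{L_\delta}{M}},
\end{equation}
with constants depending on $\Lambda_{11}$ and $\lambda_0$. Under (NBD), their leakage bound contains a further term of order $\rho\|t\|\sqrt{L_\delta}$. We compare these bounds with two special cases of Theorem~\ref{thm:main}.

\paragraph{(i) Gaussian concepts with arbitrary nuisance.}
\begin{corollary}
\label{cor:arb}
In the setting of Theorem~\ref{thm:main}, let $z$ be centered Gaussian and assume (BD). Put $R^2=\lambda_0+R_\perp^2$ and $\mathcal L=\log(e+M\|\Lambda_{22}\|_\op/R^2)$. With probability at least $1-\delta$, for all $\beta$ and with a universal $K$,
\begin{equation}
\|\gamma_\D\|\le K\|\beta\|_*\frac{R\sqrt{\mathcal L}}{\sqrt M},\qquad
\|f_\D-y\|_{L^1}+\|\Delta_\D\|_{L^1}\le K\|\beta\|_*\frac{R^2\sqrt{\mathcal L}}{M}.
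\end{equation}
Under (MI), the factor $\sqrt{\mathcal L}$ can be dropped.
\end{corollary}

At a typical query, the leakage bound therefore improves from order $M^{-1/2}$ to order $M^{-1}\sqrt{\log M}$, although the nuisance may now be any square-integrable vector uncorrelated with $z$.

\paragraph{(ii) The fully Gaussian model.}
\begin{corollary}
\label{cor:gauss}
In the setting of Theorem~\ref{thm:main}, let $x\sim\mathcal N(0,\Lambda)$ satisfy (NBD), and let $\beta\sim\mathcal N(0,I_r)$ be independent of the inputs. Put $\bar\nu^2=(\lambda_0+\tr\Lambda_{22})/M$. With probability at least $1-3\delta$ over the task, demonstrations and query,
\begin{equation}
\|\gamma_\D\|\le K'(\bar\nu+\rho)\sqrt{L_\delta},\qquad
|f_\D(x)-y|+|\Delta_\D(x)|\le K'(\bar\nu^2+\rho\bar\nu)\sqrt{L_\delta\,\ell},
\end{equation}
where $K'$ depends only on $\lambda_{\min}(\Lambda_{11})$.
\end{corollary}

This gains a factor $\sqrt M$ in both the (BD) term and the $\rho$ term of the earlier leakage bound. For Gaussian inputs under (BD), the order $M^{-1}$ agrees with the ridge literature \cite{tb,cm,ls}, and we do not claim it as new. When $R_\perp^2\ll\lambda_0$, the sensitivity bound in \eqref{eq:old} can be smaller than ours, since ours also controls the shrinkage inside the concept subspace.

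\subsection{Optimality of the Leakage Bounds}
Away from the Gaussian case, Theorem~\ref{thm:main} pays a tail factor $\Theta$, a confidence term $\mu\ell$, and a factor $p^{1/q-1}$. The next result shows that all three are necessary, whichever concept law and nuisance covariance are prescribed.

\begin{theorem}[Matching lower bounds]
\label{thm:lower}
Fix any law of $z$ with finite $\Lambda_{11}\succ0$, and any $\Sigma\succ0$. There is $c>0$, depending only on $p_0$, with the following property. Let $\delta\le1/25$, $M\ge169L_\delta/p_0$ and $\varrho\ge0$, with $\varrho=0$ if $p=1$. Assume that
\begin{equation}
\label{eq:regime}
0\le\lambda\le c\,\frac{\tau+\mu\ell}{M},\qquad \Theta\nu+\varrho\le c\sqrt{\lambda_{\min}(\Lambda_{11})}.
\end{equation}
Then there is an input law with the prescribed law of $z$, with $\E[\xi\xi^\top]=\Sigma$ and $\|\Lambda_{21}\Lambda_{11}^{-1/2}\|_\op=\varrho$, and there is a task with $\|\beta\|_*=1$ and $\|C\beta\|=\varrho$, such that with probability at least $2\delta$, for all $q\in[1,2]$,
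\begin{align}
\min\big\{\|\gamma_\D\|,\ \operatorname{dist}(w,\operatorname{span}\{x_1,\dots,x_M\})\big\}&\ge c\,\cE,\label{eq:low1}\\
\min\big\{\|f_\D-y\|_{L^q},\ \|\Delta_\D\|_{L^q}\big\}&\ge c\,\nu\,p^{1/q-1}\cE.\label{eq:low2}
\end{align}
If $\Theta$ is replaced by $1$ throughout, the law can be chosen to satisfy (MI).
\end{theorem}

For example, fix $\Lambda$ satisfying (BD), fix $\delta\le1/25$, and take $\lambda=0$. For Gaussian concepts, the worst-case $(1-\delta)$-quantile of the $L^q$ leakage has order $M^{-1/q}\sqrt{\log M}$. Within the class (MI) it has order $M^{-1/q}$. For a scalar concept with $\PP(|z|>u)=u^{-s}$, $u\ge1$, $s>2$, we have $\omega(p)=p^{1-2/s}$, and the worst-case sensitivity has order $M^{-1/2+1/s}$. The extremal law depends on $M$ and $\delta$.

\begin{corollary}[Optimality among all learners]
\label{cor:all}
Take the law of $(z,t)$ and the coefficient $\beta$ from Theorem~\ref{thm:lower}. For every measurable map $\mathcal A$ from demonstration sets to $\R^d$, there is a choice of $[U\ U_\perp]$ for which $\|\mathcal A(\D)-w\|\ge c\,\cE$ with probability at least $\delta$.
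\end{corollary}

Hence, in this regime, no robust preprocessing of the prompt can improve the order of \eqref{eq:sens} for task recovery without information about the subspace.

\section{Conclusion}
The separation between concept estimation and off-subspace leakage holds for every input law with finite second moments. Its worst-case cost is set by the nuisance covariance, the linear coupling and the tails of the concept coordinates. Our upper bounds cover all penalties, while our lower bounds cover the regime of Theorem~\ref{thm:lower}. Sharp results for large penalties and for noisy labels are not obtained here. All statements concern the regression proxy, and we make no claim about the internal computation of trained transformers.

\appendix
\section{Additional Theory and Proofs}

\subsection{Auxiliary concentration facts}
We rely on two known inequalities. For the first, let $\mathcal G$ be a separable class of functions with values in $[0,B]$ and variances at most $\sigma^2$. For i.i.d.\ $V_i$, let $Y=\sup_{g\in\mathcal G}(\E g(V)-n^{-1}\sum_{i\le n}g(V_i))$. Bousquet's inequality \cite{bousquet} implies that, with probability at least $1-e^{-\ell}$,
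\begin{equation}
\label{eq:bousquet}
Y\le2\,\E Y+\sigma\sqrt{2\ell/n}+4B\ell/(3n).
\end{equation}
For the second, let $G$ be a standard Gaussian matrix with $n$ columns, and let $Q\succeq0$ be fixed. With probability at least $1-e^{-s}$,
\begin{equation}
\label{eq:wishart}
\|G^\top QG-(\tr Q)I_n\|_\op\le K_1\Big(\sqrt{\|Q\|_\op\tr(Q)\,(n+s)}+\|Q\|_\op(n+s)\Big),
\end{equation}
where $K_1$ is universal. This is the weighted $\chi^2$ bound of \cite{laurent}, applied on a $1/4$-net of the sphere of size at most $9^n$. It has the following consequence for a universal $c_1\in(0,1]$.

\medskip\noindent\textbf{Fact (G).} If $1\le n\le c_1\tr(Q)/\|Q\|_\op$, then the Gram matrix of $n$ independent $\mathcal N(0,Q)$ vectors is at least $\frac14\tr(Q)I_n$ with probability at least $0.9$.

\begin{lemma}[One-sided $L^1$ bound]
\label{lem:l1}
Let $V,V_1,\dots,V_n$ be i.i.d.\ vectors with $\E\|V\|^2\le T$, where $T>0$. With probability at least $1-e^{-\ell}$, for all $h$,
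\[
\E|\ip{h}{V}|\le\frac1n\sum_{i=1}^n|\ip{h}{V_i}|+7\max\Big\{\sqrt{T/n}\,\|h\|,\ \sqrt{\ell/n}\,\|\ip{h}{V}\|_{L^2}\Big\}.
\]
\end{lemma}
\begin{proof}
By homogeneity, it suffices to bound the difference of the two means by $7$ on the set $\mathcal H$ where the maximum is at most $1$. Let $B=n/\ell$ and $g_h(V)=\min\{|\ip{h}{V}|,B\}$. Since $(|u|-B)_+\le u^2/(4B)$, we have $\E|\ip hV|\le\E g_h(V)+1/4$ on $\mathcal H$.

The map $u\mapsto\min\{|u|,B\}$ is $1$-Lipschitz and vanishes at $0$. For the class $\{g_h:h\in\mathcal H\}$, symmetrization and contraction with Rademacher signs $\varepsilon_i$ give
\[
\E Y\le2\sup_{h\in\mathcal H}\|h\|\cdot\E\Big\|\frac1n\sum_i\varepsilon_iV_i\Big\|\le2.
\]
Apply \eqref{eq:bousquet} with $\sigma^2=n/\ell$, and use $g_h(V_i)\le|\ip h{V_i}|$. The difference of the means is at most $4+\sqrt2+4/3+1/4<7$.
\end{proof}

\begin{lemma}[Use of the tail profile]
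\label{lem:tail}
Let $u$ be a unit vector and $\phi=\ip{u}{\zeta}$. For every square-integrable $F$ and every $s\in(0,1]$,
\begin{equation}
\label{eq:split}
\E|\phi F|\le\sqrt{\omega(s)}\,\big(\|F\|_{L^2}+s^{-1/2}\|F\|_{L^1}\big).
\end{equation}
If $A$ is an event with $\PP(A^c)\le p_0$, then
\begin{equation}
\label{eq:l1low}
\E[|\phi|\one_A]\ge2\sqrt{p_0}.
\end{equation}
If also $n\ge49L_\delta/p_0$, then i.i.d.\ copies of $(\zeta,\one_A)$ satisfy $n^{-1}\sum_{i\le n}\zeta_i\zeta_i^\top\one_{A_i}\succeq p_0I_r$ with probability at least $1-e^{-\ell}$.
\end{lemma}
\begin{proof}
Every event $B$ satisfies $\E[\phi^2\one_B]\le\omega(\PP(B))$, as one sees by taking $\chi=\PP(B\mid z)$. Let $B=\{\phi^2>\omega(s)/s\}$. If $\PP(B)>s$, then $\chi=s\one_B/\PP(B)$ would give $\E[\chi\phi^2]>\omega(s)$, which is impossible. Thus $\PP(B)\le s$. Cauchy--Schwarz on $B$ and the pointwise bound on $B^c$ prove \eqref{eq:split}.

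Take $F=\phi\one_A$ and $s=p_0$. Then
\[
\tfrac{15}{16}\le\E[\phi^2\one_A]\le\tfrac14\big(1+p_0^{-1/2}\E[|\phi|\one_A]\big),
\]
which implies \eqref{eq:l1low}. Finally, Lemma~\ref{lem:l1} with $V=\zeta\one_A$ and $T=r$ gives, for all unit $u$,
\[
\frac1n\sum_i|\ip{u}{\zeta_i}|\one_{A_i}\ge2\sqrt{p_0}-7\sqrt{L_\delta/n}\ge\sqrt{p_0}.
\]
The matrix inequality follows by Cauchy--Schwarz.
\end{proof}

\subsection{A sampling inequality}
A direct application of Lemma~\ref{lem:l1} to $F_h$ would leave a term $\sqrt{r/M}\,\|a\|$, which is too large for our purpose. We remove it by regressing the nuisance on the concept in one half of the sample. The split is used only in the proof.

\begin{proposition}
\label{prop:sampling}
Let $M\ge169L_\delta/p_0$. With probability at least $1-\delta$, we have $S_{11}\succeq(p_0/3)\Lambda_{11}$ and, for all $h\in\R^d$,
\begin{equation}
\label{eq:sampling}
\|F_h\|_{L^1}\le5\|h\|_S+\frac{25}{p_0}\sqrt{\frac{\tau}{M}}\,\|b\|+13\sqrt{\frac{\ell}{M}}\,\|F_h\|_{L^2}.
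\end{equation}
\end{proposition}
\begin{proof}
Let $n=\lfloor M/2\rfloor$, so that $n\ge M/3\ge49L_\delta/p_0$. The event $A=\{\|\xi\|^2\le\tau/p_0\}$ has $\PP(A^c)\le p_0$ by Markov's inequality. Let $Z_0$ and $\Xi_0$ have rows $n^{-1/2}\one_{A_i}\zeta_i^\top$ and $n^{-1/2}\one_{A_i}\xi_i^\top$ for $i\le n$. By Lemma~\ref{lem:tail}, $Z_0^\top Z_0\succeq p_0I_r$ with probability at least $1-\delta/2$. This implies the claim on $S_{11}$.

Condition on a first half with this property, and set $W=Z_0^+\Xi_0$. Since $\|\Xi_0\|_F^2\le\tau/p_0$, we have $\|W\|_F^2\le\tau/p_0^2$. For any $h$, the vector $a'=a+Wb=Z_0^+(Z_0a+\Xi_0b)$ satisfies
\[
\|a'\|\le\sqrt{3/p_0}\,\|h\|_S,\qquad F_h=\ip{a'}{\zeta}+\ip{b}{\xi-W^\top\zeta}.
\]
Because $\E[\xi\zeta^\top]=0$,
\[
\tau':=\E\|\xi-W^\top\zeta\|^2=\tau+\|W\|_F^2\le2\tau/p_0^2.
\]
Apply Lemma~\ref{lem:l1} to samples $n+1,\dots,2n$, with $V=(\zeta/\sqrt r,\,(\xi-W^\top\zeta)/\sqrt{\tau'})$ and $T=2$, at the vector $(\sqrt r\,a',\sqrt{\tau'}\,b)$. With conditional probability at least $1-\delta/2$, for all $h$,
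\[
\|F_h\|_{L^1}\le\sqrt3\,\|h\|_S+7\sqrt{2r/n}\,\|a'\|+7\sqrt{2\tau'/n}\,\|b\|+7\sqrt{\ell/n}\,\|F_h\|_{L^2}.
\]
The second term is at most $\sqrt6\,\|h\|_S$, since $r/n\le p_0/49$. The inequalities $\sqrt3+\sqrt6<5$, $7\sqrt{12}<25$ and $7\sqrt3<13$ now give \eqref{eq:sampling}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:energy}}
\begin{proof}
For $\lambda>0$, the normal equations give $(S+\lambda I_d)h=\lambda w$. Taking the inner product with $h/\lambda$ proves the first equality. For $\lambda=0$, the vector $h$ is the projection of $w$ onto $\ker S$, so $\|h\|_S=0$ and $\|h\|^2=\ip wh$. The second equality follows from $\ip wh=\ip{\beta}{h_1}$ and $h_1=\Lambda_{11}^{-1/2}a-C^\top b$. Since $\|b\|\le N$, the bound $\|a\|\le\Gamma N$ gives $N^2\le(\Gamma\|\beta\|_*+\|C\beta\|)N$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
We work on the event of Proposition~\ref{prop:sampling}, which does not involve $\beta$, $\lambda$ or $q$.

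\emph{Concept estimation.} The vector $g=\beta-\hat\beta_\D$ solves $(S_{11}+\lambda I_r)g=\lambda\beta$. Therefore
\[
\tfrac{p_0}{3}\|\Lambda_{11}^{1/2}g\|^2\le g^\top S_{11}g\le\lambda\ip{\beta}{g}\le\lambda\|\beta\|_*\|\Lambda_{11}^{1/2}g\|,
\]
which is \eqref{eq:concept}.

\emph{Sensitivity.} Let $h=w-\hat w_\D$ and $F=F_h=y-f_\D$. By \eqref{eq:ab} and Lemma~\ref{lem:energy},
\begin{equation}
\label{eq:F2}
\|F\|_{L^2}\le\|a\|+\sqrt\mu\,N.
\end{equation}
Each of $\lambda$, $\tau/M$ and $\mu\ell/M$ is at most $\nu^2$. Substituting into \eqref{eq:sampling} gives
\begin{equation}
\label{eq:F1}
\|F\|_{L^1}\le K\nu N+13\sqrt{\ell/M}\,\|a\|.
\end{equation}
Put $s=\min\{p_0,169p\}$. Since $p\ge\ell/M$ and $p_0\ge169\ell/M$, we have $13\sqrt{\ell/M}\le\sqrt s$. Choose a unit vector $u$ with $\ip ua=\|a\|$, so that $\E[\ip u\zeta F]=\|a\|$. Combining \eqref{eq:split}, \eqref{eq:F2} and \eqref{eq:F1} yields
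\[
\|a\|\le\sqrt{\omega(s)}\,\big(2\|a\|+\sqrt\mu\,N+Ks^{-1/2}\nu N\big).
\]
As $\sqrt{\omega(s)}\le1/4$, the first term can be moved to the left:
\[
\|a\|\le2\sqrt{\omega(s)/s}\,\big(\sqrt{\mu s}+K\nu\big)N.
\]
Here $\mu s\le169\mu p\le169\nu^2$. If $s\ge p$, then $\omega(s)/s\le\Theta^2$. Otherwise $s=p_0$, and $\omega(s)/s\le1/p_0\le\Theta^2/p_0$. In both cases
\begin{equation}
\label{eq:abound}
\|a\|\le K\Theta\nu N.
\end{equation}
Lemma~\ref{lem:energy} gives $\|h\|\le N\le K\cE$. This proves \eqref{eq:sens}, because $\gamma_\D=-h_2$.

\emph{Prediction and leakage.} We have $\Theta\sqrt{\ell/M}\le\Theta\sqrt p\le1$ and $\mu\le\nu^2/p$. Inserting \eqref{eq:abound} in \eqref{eq:F1} and \eqref{eq:F2} thus gives
\[
\|F\|_{L^1}\le K\nu N,\qquad \|F\|_{L^2}\le K\nu p^{-1/2}N.
\]
By H\"older's inequality,
\[
\|F\|_{L^q}\le\|F\|_{L^1}^{2/q-1}\|F\|_{L^2}^{2-2/q}\le K\nu p^{1/q-1}\cE.
\]
Finally, $\Delta_\D=z^\top g-F$, and $\|z^\top g\|_{L^q}\le\|\Lambda_{11}^{1/2}g\|\le K\lambda\|\beta\|_*\le K\nu\cE$. This proves \eqref{eq:leak}.

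\emph{Special cases.} Note that $13\sqrt{\ell/M}\le\sqrt{p_0}\le1/4$. Under (MI), conditional Jensen and \eqref{eq:l1low} give $\|F\|_{L^1}\ge\E|\ip a\zeta|\ge2\sqrt{p_0}\|a\|$. Then \eqref{eq:F1} yields \eqref{eq:abound} with $\Theta$ replaced by $1$, and the rest of the argument is unchanged.

For centered Gaussian $x$, we have $\|F\|_{L^1}=\sqrt{2/\pi}\,\|F\|_{L^2}$. The last term of \eqref{eq:sampling} can then be absorbed, which gives $\|a\|\le\|F\|_{L^2}\le K\nu_0N$. Lemma~\ref{lem:energy} and the bound on $z^\top g$, with $\lambda\le\nu_0^2$, complete the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:indep}}
\begin{proof}
Let $X$, $Z$ and $\Xi$ have rows $x_i^\top$, $\zeta_i^\top$ and $\xi_i^\top$. Define
\[
H=\frac{\Xi\Xi^\top+M\lambda I_M}{M\nu_0^2},\qquad Q=(2I_M-H)_+,
\]
where the positive part acts on eigenvalues. Then $0\preceq Q\preceq2I_M$. Also $Q^{1/2}HQ^{1/2}\preceq I_M$, since $s(2-s)_+\le1$ for $s\ge0$.

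The function $s\mapsto(2-s)_+$ is convex, so Jensen's inequality in the eigenbasis of $H$ gives $Q_{ii}\ge(2-H_{ii})_+$. The variables $(2-H_{ii})_+$ are i.i.d.\ and lie in $[0,2]$. Their mean is at least $1$, because $\E H_{ii}=1$. By Hoeffding's inequality, $\tr Q\ge M-\sqrt{2M\ell}$ with probability at least $1-\delta/2$. The matrix $Z$ is standard Gaussian and independent of $Q$. By \eqref{eq:wishart}, with total probability at least $1-\delta$,
\begin{equation}
\label{eq:ZQZ}
Z^\top QZ\succeq M\big(1-K\sqrt{L_\delta/M}\big)I_r.
\end{equation}

Let $h=w-\hat w_\D$. Then $Za=Xh-\Xi b=B\tilde h$, where $B=[-\Xi\ \ \sqrt{M\lambda}\,I_M]$ and $\tilde h=(b,Xh/\sqrt{M\lambda})$. For $\lambda=0$ we have $Xh=0$ and take $\tilde h=(b,0)$. Lemma~\ref{lem:energy} gives $\|\tilde h\|\le N$. Since $BB^\top=M\nu_0^2H$,
\[
a^\top Z^\top QZa\le\|Q^{1/2}B\|_\op^2N^2\le M\nu_0^2N^2.
\]
Together with \eqref{eq:ZQZ}, this gives $\|a\|\le(1+K_0\sqrt{L_\delta/M})\nu_0N$ for a large enough $K_0$. The upper bound follows from Lemma~\ref{lem:energy}.

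For sharpness, take $\lambda=0$, $C=0$ and $\xi\sim\mathcal N(0,\tau I_{d-r}/(d-r))$. For $d$ large, $\gamma_\D=\Xi^\top(XX^\top)^{-1}Xw$. As $d\to\infty$ with $M$ fixed, $\Xi\Xi^\top\to\tau I_M$ in probability. Hence, in probability,
\[
\frac{\|\gamma_\D\|^2}{\nu_0^2}\longrightarrow\beta^\top S_{11}\big(S_{11}+\tfrac{\tau}{M}I_r\big)^{-2}\beta.
\]
The right side tends to $\|\beta\|_*^2$ almost surely as $M\to\infty$.
\end{proof}

\subsection{Proofs of Corollaries~\ref{cor:arb} and~\ref{cor:gauss}}
\begin{proof}
In Corollary~\ref{cor:arb} we have $C=0$, $\nu^2=R^2/M$ and $\Theta^2\asymp\log(e/p)\asymp\mathcal L$. Apply Theorem~\ref{thm:main} with $q=1$.

In Corollary~\ref{cor:gauss}, put $m=\lambda_{\min}(\Lambda_{11})$. Then $\nu_0\le\bar\nu$, $\|\beta\|_*\le\|\beta\|/\sqrt m$ and $\|C\beta\|\le\rho\|\beta\|/m$. With probability at least $1-\delta$, $\|\beta\|\le K\sqrt{L_\delta}$. Given the task and demonstrations, $f_\D(x)-y$ and $\Delta_\D(x)$ are centered Gaussian. With probability at least $1-\delta$, both are at most $2\sqrt\ell$ times their $L^2$ norms in absolute value. Apply the Gaussian case of Theorem~\ref{thm:main} with $q=2$.
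\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
The main construction makes one nuisance direction copy a concept direction on most inputs. A rare event cancels the resulting correlation. Either this event is absent from the prompt, or its few occurrences can be fitted cheaply by the other nuisance directions.

\begin{proof}
Put $k=\tau/\mu$ and $c_0=\min\{p_0,c_1/80,10^{-5}\}$. The constant $c\le1/8$ will be taken small in terms of $p_0$. For a unit vector $u\in\R^r$ chosen below, set
\[
\beta=\Lambda_{11}^{1/2}u,\qquad u_*=\Lambda_{11}^{-1/2}u,\qquad \phi=\ip u\zeta=\ip{u_*}{z}.
\]
Then $\|\beta\|_*=\ip{\beta}{u_*}=1$. We will have $\|C\beta\|=\varrho$, so that $\cE=\Theta\nu+\varrho$ and, by \eqref{eq:regime}, $\cE\|u_*\|\le c$. As before, $h=w-\hat w_\D=(h_1,-\gamma_\D)$. The estimator $\hat w_\D$ lies in the span of the $x_i$. Hence any nonzero $h'$ orthogonal to all the $x_i$ satisfies
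\begin{equation}
\label{eq:null}
\ip{h}{h'}=\ip{w}{h'},\qquad \operatorname{dist}(w,\operatorname{span}\{x_i\})\ge\ip{w}{h'}/\|h'\|.
\end{equation}

\medskip\noindent\textbf{Case I: $k\le M/c_1$.}
By \eqref{eq:regime}, $\nu^2/\mu\le2(k+\ell)/M\le4/c_1$. With $\bar p=c_0p$, it follows that
\begin{equation}
\label{eq:sizes}
c_1\nu^2/4\le\mu p\le\nu^2,\qquad M\bar p\le2c_0(k+\ell).
\end{equation}

\emph{Step 1: the input law.} Choose $0\le\chi\le1$ with $\E\chi(z)=\bar p$ and
\[
\bar\omega:=\|\E[\chi(z)\zeta\zeta^\top]\|_\op\ge\omega(\bar p)/2.
\]
Then $c_0\omega(p)/2\le\bar\omega\le\omega(p)$. Let $u$ be a top unit eigenvector of $\E[\chi\zeta\zeta^\top]$, and let $v$ be a top unit eigenvector of $\Sigma$. Given $z$, draw $J\sim\mathrm{Bernoulli}(\chi(z))$. Draw $g\sim\mathcal N(0,\Sigma)$ independently, and define
\[
\epsilon=\sqrt{\frac{\mu\bar\omega}{2}},\qquad
\psi=\frac12\sqrt{\frac{\phi^2}{\bar\omega}+\frac1{\bar p}},\qquad
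\xi^0=\epsilon\phi\Big(1-\frac{J}{\bar\omega}\Big)v+J\psi g.
\]
The eigenvector property gives $\E[J\phi\zeta]=\bar\omega u$, so $\E[\xi^0\zeta^\top]=0$. Moreover, $\E[\phi^2(1-J/\bar\omega)^2]=1/\bar\omega-1$ and $\E[J\psi^2]=1/2$. Therefore
\[
\Sigma^0:=\E[\xi^0\xi^{0\top}]\preceq\tfrac{\mu}{2}vv^\top+\tfrac12\Sigma\preceq\Sigma.
\]
To reach $\Sigma$ exactly, choose $\eta\in(0,1)$ with $(1-\eta)^M\ge2/3$. Draw $J'\sim\mathrm{Bernoulli}(\eta)$ and $g'\sim\mathcal N(0,\Sigma-\Sigma^0)$, independently of each other and of the rest. Set
\[
\xi=\xi^0+\eta^{-1/2}J'g',\qquad t=\varrho\phi v+\xi.
\]
Then $\E[\xi\xi^\top]=\Sigma$, $\Lambda_{21}\Lambda_{11}^{-1/2}=\varrho vu^\top$ and $C\beta=\varrho v$, as required.

In Steps 2 and 3 we condition on $J_1'=\dots=J_M'=0$. This event has probability at least $2/3$ and is independent of all other variables. With $\theta=\epsilon+\varrho$, the demonstrations then satisfy
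\begin{equation}
\label{eq:ti}
t_i=\theta\phi_iv+J_i\big(\psi_ig_i-\epsilon\phi_iv/\bar\omega\big).
\end{equation}
By \eqref{eq:sizes} and the bounds on $\bar\omega$,
\begin{equation}
\label{eq:theta}
\tfrac14\sqrt{c_0c_1}\;\cE\le\theta\le\cE.
\end{equation}

\emph{Step 2: a direction missed by the prompt.} Let $s_i=\ip{g_i}{v}-\epsilon\phi_i/(\bar\omega\psi_i)$. Let $\mathcal B$ be the event that some $b'\perp v$ with $\|b'\|\le1/8$ satisfies $\ip{g_i}{b'}=s_i$ whenever $J_i=1$. We claim that $\PP(\mathcal B)\ge\sqrt{\delta/2}$. Write $n=\sum_iJ_i$, and note that $b'=0$ works when $n=0$.

If $k\le\ell$, then \eqref{eq:sizes} gives
\[
\PP(n=0)\ge e^{-2M\bar p}\ge e^{-8c_0\ell}\ge\sqrt{\delta/2}.
\]
Suppose that $k>\ell$. Then $k>2$ and $\E n\le4c_0k$. Since $|\epsilon\phi_i/(\bar\omega\psi_i)|\le\sqrt{2\mu}$, we have $\E[s_i^2\mid z_i,J_i]\le3\mu$. By Markov's inequality, with probability at least $0.8$,
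\[
n\le40c_0k\le c_1k/2,\qquad \sum_iJ_is_i^2\le120c_0\tau.
\]
The projections of the $g_i$ onto $v^\perp$ are independent of the $J_i$. Their covariance has trace $\tau-\mu\ge\tau/2$ and norm at most $\mu$. Given the $J_i$ with $1\le n\le c_1k/2$, Fact (G) shows that the Gram matrix of the $n$ selected projections is at least $(\tau/8)I_n$ with probability at least $0.9$. On these events, the minimum-norm solution $b'\perp v$ has $\|b'\|^2\le960c_0\le1/64$. Thus $\PP(\mathcal B)\ge0.7\ge\sqrt{\delta/2}$, and the claim is proved.

On $\mathcal B$, put $h'=(\theta u_*,\,b'-v)$. By \eqref{eq:ti},
\[
\ip{x_i}{h'}=J_i\psi_i\big(\ip{g_i}{b'}-s_i\big)=0\qquad\text{for all }i.
\]
Also $\ip w{h'}=\theta$ and $\|(\theta u_*,b')\|\le1/4$. Hence \eqref{eq:null} gives
\begin{equation}
\label{eq:gammav}
\operatorname{dist}(w,\operatorname{span}\{x_i\})\ge\theta/2,\qquad \ip{\gamma_\D}{v}\ge\theta-\|h\|/4.
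\end{equation}

\emph{Step 3: the ridge solution uses $v$.} Since $\bar p\le p_0$, Lemma~\ref{lem:tail} shows that
\[
\frac1M\sum_i(1-J_i)\zeta_i\zeta_i^\top\succeq p_0I_r
\]
with probability at least $1-\delta/2$. Assume this as well. Let $\tilde a=\Lambda_{11}^{1/2}h_1+\theta\ip{h_2}{v}u$. When $J_i=0$, we have $\ip h{x_i}=\ip{\tilde a}{\zeta_i}$. Therefore $p_0\|\tilde a\|^2\le\|h\|_S^2\le\lambda N^2$, and
\[
N^2=\ip{u}{\tilde a}-\theta\ip{h_2}{v}\le\big(\sqrt{\lambda/p_0}+\theta\big)N.
\]
Because $\lambda\le c\nu^2\le c\,\cE^2$, the bound \eqref{eq:theta} gives $\lambda/p_0\le\theta^2$ once $c\le p_0c_0c_1/16$. Then $\|h\|\le N\le2\theta$, and \eqref{eq:gammav} gives $\ip{\gamma_\D}{v}\ge\theta/2$. This proves \eqref{eq:low1}. Since $\delta\le1/25$, the events used have total probability at least
\[
\tfrac23\big(\sqrt{\delta/2}-\delta/2\big)\ge2\delta.
\]

\emph{Step 4: the query.} Given $\D$, each of $f_\D(x)-y$ and $\Delta_\D(x)$ has the form $Y+J\psi\ip{g}{\gamma_\D}$, where $(Y,J,\psi)$ is independent of $g$. By the symmetry $g\mapsto-g$ and the triangle inequality, its $L^q$ norm is at least
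\[
\|J\psi\ip{g}{\gamma_\D}\|_{L^q}\ge\frac{\bar p^{1/q}}{2\sqrt{\bar p}}\sqrt{\frac{2\mu}{\pi}}\;\ip{\gamma_\D}{v}\ge\frac{\sqrt{c_0}}{8}\sqrt{\mu p}\;p^{1/q-1}\theta.
\]
Now \eqref{eq:sizes} and \eqref{eq:theta} give \eqref{eq:low2}.

\emph{The (MI) version.} Take $\chi\equiv\bar p$ and any unit $u$. Then $\bar\omega=\bar p$ and $\E[\xi\mid z]=0$. The bounds \eqref{eq:theta} hold with $\cE=\nu+\varrho$, and the remaining steps are unchanged.

\medskip\noindent\textbf{Case II: $k>M/c_1$.}
Here $\nu^2\ge\tau/M>\mu$, so $p=\Theta=1$, $\varrho=0$ and $\cE=\nu$. Also $\mu\ell\le\tau$, so $\theta:=\frac12\sqrt{\tau/M}$ lies in $[\nu/4,\nu]$. Take any unit $u$, and set $t=\xi=\phi g$ with an independent $g\sim\mathcal N(0,\Sigma)$. This law has $\E[\xi\xi^\top]=\Sigma$ and satisfies (BD) and (MI).

By Fact (G), with probability at least $0.9$ there is $b'$ with $\ip{g_i}{b'}=-\theta$ for all $i\le M$ and $\|b'\|^2\le4M\theta^2/\tau=1$. The vector $h'=(\theta u_*,b')$ is orthogonal to every $x_i$ and has norm at most $2$. By \eqref{eq:null},
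\[
\operatorname{dist}(w,\operatorname{span}\{x_i\})\ge\theta/2,\qquad \theta\le\theta\|u_*\|\|h\|+\|\gamma_\D\|.
\]
On the event of Theorem~\ref{thm:main}, $\|u_*\|\|h\|\le Kc\le1/2$ for small $c$. Thus $\|\gamma_\D\|\ge\theta/2$, which proves \eqref{eq:low1}.

Lemma~\ref{lem:energy} gives $\|a\|\ge\ip ua=N^2\ge\|\gamma_\D\|^2\ge\theta^2/4$. By (MI) and \eqref{eq:l1low},
\[
\|f_\D-y\|_{L^q}\ge\E|\ip a\zeta|\ge2\sqrt{p_0}\,\|a\|\ge\sqrt{p_0}\,\nu^2/32.
\]
By \eqref{eq:concept}, the $L^q$ norms of $\Delta_\D$ and $f_\D-y$ differ by at most $K\lambda\le Kc\nu^2$. This proves \eqref{eq:low2} for small $c$. The events used have probability at least $0.9-\delta\ge2\delta$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:all}}
\begin{proof}
Write $\bar x_i=(z_i,t_i)$ and $\bar w=(\beta,0)$. Draw $O=[U\ U_\perp]$ from the Haar measure on the orthogonal group, independently of the $\bar x_i$. The learner sees $\D=\{(O\bar x_i,y_i)\}$, and its target is $O\bar w$.

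Let $P$ project onto $\operatorname{span}\{\bar x_i\}$, and put $O'=O(2P-I_d)$. Given the $\bar x_i$, the matrix $O'$ is also Haar distributed, and it produces the same $\D$ as $O$. On the event \eqref{eq:low1},
\[
\|O\bar w-O'\bar w\|=2\|(I_d-P)\bar w\|\ge2c\,\cE.
\]
So $\mathcal A(\D)$ is at distance at least $c\,\cE$ from one of the two targets with probability at least $2\delta$. The two failure events have equal probability, and therefore $\PP(\|\mathcal A(\D)-O\bar w\|\ge c\,\cE)\ge\delta$. By Fubini's theorem, the same bound holds for some fixed $O$.
\end{proof}

\end{document}
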